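\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\JS}{\operatorname{JS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\defeq}{\triangleq}

\begin{document}
\title{Matrix and Scalar Hypercontractivity Ribbons\\ Agree up to Logarithmic Factors}
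\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare matrix and scalar $\Phi$-ribbons for $\Phi(t)=t\ln t$, which amounts to comparing quantum auxiliary systems with classical auxiliary variables. Let $(X,Y)$ be a finite source whose likelihood ratio $p_{XY}/(p_Xp_Y)$ is at most $K$. We prove that its $d$-dimensional matrix strong data processing constant is at most $O(\ln(2\min\{d,K\})\ln\ln(16K))$ times the scalar one. If the output information is measured by the Jensen--Shannon divergence, the factor drops to $O(\ln\ln(16K))$ in every dimension. Consequently, the matrix and scalar ribbons of any finite variables $X_1,\dots,X_n$ agree up to a factor that depends only on the smallest marginal probability. We deduce a matrix Bernstein bound for dependent variables from scalar hypercontractivity alone. For linear sources over a finite field, we show that the two ribbons are equal. Whether they are equal for all sources remains open.
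\end{abstract}

\section{Introduction}

The hypercontractivity (HC) ribbon of Ahlswede and G\'acs \cite{AG} records how much an auxiliary variable can know about the parts of a source, given what it knows about the whole. In the form due to Nair \cite{Nair}, the ribbon $\fR(X_1;\dots;X_n)$ consists of the vectors $\lambda\in[0,1]^n$ for which
\[
\sum_{i=1}^n\lambda_iI(U;X_i)\le I(U;X^n)\qquad\text{for all }U.
\]
Its one-output version is the strong data processing inequality (SDPI) constant $\eta(X;Y)$. This is the least $\eta$ such that $I(U;Y)\le\eta I(U;X)$ for all Markov chains $U\to X\to Y$.

Beigi and Gohari \cite{BG18} extended these notions to $\Phi$-entropies. Wang and Gohari \cite{WG} carried them over to the matrix $\Phi$-entropy of Chen and Tropp \cite{CT},
\[
H_\Phi(F)\defeq\tfrac1d\tr\big(\E[\Phi(F)]-\Phi(\E[F])\big),
\]
where $F$ is a random $d\times d$ positive semidefinite matrix. Their ribbon $\fR_\Phi^{M,d}$ consists of the $\lambda\in[0,1]^n$ with $\sum_i\lambda_iH_\Phi(\E[F|X_i])\le H_\Phi(F)$ for all $F=F(X^n)$. Their constant $\eta_\Phi^{M,d}(X;Y)$ is the least $\eta$ with $H_\Phi(\E[F|Y])\le\eta H_\Phi(F)$ for all $F=F(X)$. We omit the subscript from ribbons and constants when $\Phi(t)=t\ln t$. In that case $d=1$ gives $\fR$ and $\eta$, and allowing larger $d$ amounts to replacing $U$ by a quantum system.

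Wang and Gohari ask whether the matrix constant can increase with $d$ when $\Phi$ is in the matrix subadditivity class \cite[Remark 4]{WG}; see also \cite{hier}. For $t\ln t$ this is close to an older question. Quantum auxiliaries are known to beat classical ones in expressions such as $I(U;Y)-I(U;Z)$, but the Gray--Wyner expression, which has the sign pattern of the ribbon, was left open in \cite{BG14}. We study the quantitative question of how large the advantage can be.

Earlier general bounds on matrix entropy contraction start from other data. Those in \cite{GR,GJLL,GG} use a mixing time, or a spectral gap together with an index. For a classical input the index is $1/\min_xp_X(x)$, which is typically exponential in $n$ when $X=X^n$. The bound in \cite{GW} assumes conditional hyperboundedness. For bases of a matroid, the part of the matrix ribbon common to all external fields is found in \cite{Ercan}. Here we assume only the scalar inequality, at the one given distribution.

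We prove three results.
\begin{enumerate}[\rm (i)]
\item If $p_{XY}\le Kp_Xp_Y$, then for a universal constant $C$ and every $d$,
\[
\eta(X;Y)\le\eta^{M,d}(X;Y)\le C\ln(2\min\{d,K\})\,\ln\ln(16K)\,\eta(X;Y).
\]
The ribbons $\fR$ and $\fR^{M,d}$ of $X_1,\dots,X_n$ agree up to the same factor, with $1/K$ the smallest positive \emph{marginal} probability. For example, for unbiased bits with an arbitrary joint law, they agree up to a universal constant, for all $n$ and $d$.

\item If the information about $Y$ is measured by the Jensen--Shannon divergence, only the factor $\ln\ln(16K)$ remains. This gives the matrix Bernstein bound in expectation for dependent variables, with weights from the scalar ribbon and a doubly logarithmic loss.

\item For linear sources over a finite field, where $K$ can be arbitrarily large, $\fR^{M,d}=\fR$ for every $d$.
\end{enumerate}
We do not decide whether the factors in (i) and (ii) can be removed. Our constants are large, so these two results are informative when $\eta$ is small or $\sum_i\lambda_i$ is large.

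The proof of (ii) approximates the quantum system by classical observations of $X$ whose information doubles at each step. It then follows the likelihood ratio of each output letter along this sequence. Small increments of the ratio are controlled by Gaussian chaining. That part comes from Talagrand's subgaussian comparison theorem \cite{Tal,Liu,vH}, which essentially suffices when $K$ is bounded. We use Zadik's estimation-theoretic argument \cite{Zadik}; a version for the comparison theorem appears in \cite{IESG}. The main new work is on large values of the ratio, for which we combine a stopping time with optimizers of the information bottleneck \cite{WW,TPB}. Describing a quantum message by successive classical corrections is an idea of Aaronson \cite{Aar}.

\subsection{Organization}
Section~\ref{sec:prelim} collects facts about matrix entropy. Section~\ref{sec:main} states the comparison theorems and derives their consequences. Section~\ref{sec:obs} constructs two kinds of classical observations, and Section~\ref{sec:proof} uses them to prove the main inequality. Section~\ref{sec:linear} treats linear sources. Three lemmas are proved in the appendices.

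\subsection{Notations}
Logarithms are natural unless a base is shown. Apart from Gaussian vectors and noisy observations formed from them, random variables take finitely many values, and letters of probability zero are discarded. We write $t_+=\max\{t,0\}$, $\|T\|_2=(\E|T|^2)^{1/2}$, and $\preceq$ for the semidefinite order.

An \emph{ensemble} is a family of density matrices $(\rho_x)$, describing a system $\bQ$ prepared from $X$. An \emph{observation} is a finite variable $U$ produced from $X$ by a channel, so that $U\to X\to Y$. We put
\[
\rho\defeq\E[\rho_X],\qquad \hrho_U\defeq\E[\rho_X|U],\qquad I(\bQ;U)\defeq\E D(\hrho_U\|\rho),\qquad \chi\defeq I(\bQ;X),
\]
where $D(\sigma\|\rho)=\tr\sigma(\ln\sigma-\ln\rho)$. Conditional information is defined by the chain rule. For a law $q$ on the alphabet of $X$, let $\rho[q]\defeq\sum_xq(x)\rho_x$. The Jensen--Shannon divergence is
\[
\JS(\sigma,\rho)\defeq\tfrac12D\big(\sigma\big\|\tfrac{\sigma+\rho}2\big)+\tfrac12D\big(\rho\big\|\tfrac{\sigma+\rho}2\big).
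\]
We use the joint convexity and data processing properties of $D$ and $\JS$ freely.

\section{Preliminaries on matrix entropy}\label{sec:prelim}

For positive definite $A$ and Hermitian $H,H'$, let
\[
\gamma_A(H,H')\defeq\int_0^\infty\tr\big[H(A+s)^{-1}H'(A+s)^{-1}\big]ds,\qquad\gamma_A(H)\defeq\gamma_A(H,H).
\]
This is the Hessian of $\tr A\ln A$, and it is an inner product in $(H,H')$. Note that $\gamma_{cA}=\gamma_A/c$ for $c>0$.

\begin{fact}[Lieb \cite{Lieb}]\label{f:lieb}
The map $(A,H)\mapsto\gamma_A(H)$ is jointly convex. By homogeneity,
\begin{equation}\label{eq:sub}
\gamma_{\sum_iA_i}\Big(\sum_iH_i\Big)\le\sum_i\gamma_{A_i}(H_i).
\end{equation}
In particular, $A\preceq cB$ implies $\gamma_B(H)\le c\,\gamma_A(H)$.
\end{fact}

\begin{fact}[Virosztek \cite{Vir}, Sra \cite{Sra}]\label{f:metric}
The function $\sqrt{\JS}$ is a metric on the density matrices of any fixed dimension.
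\end{fact}

Let $\mathscr F_M^d$ denote the matrix subadditivity class of \cite{CT,WG}. It contains $t\ln t$ for every $d$.

\begin{fact}[{\cite[Lemma 12 and Proposition 3]{WG}}]\label{f:super}
Let $\Phi\in\mathscr F_M^d$, let $F$ be $d$-dimensional, and write $h(A)=H_\Phi(\E[F|A])$. If $A\to C\to B$, then
\[
h(AC)+h(BC)\le h(ABC)+h(C).
\]
If $A_1,\dots,A_n$ are independent, then $\sum_ih(A_i)\le H_\Phi(F)$.
\end{fact}

\begin{lemma}\label{l:compare}
Let $\sigma,\rho$ be positive definite density matrices and $\Delta=\sigma-\rho$.
\begin{enumerate}[\rm (i)]
\item $\frac14\gamma_{\sigma+\rho}(\Delta)\le\JS(\sigma,\rho)\le\frac12\min\{\gamma_{\sigma+\rho}(\Delta),\,D(\sigma\|\rho)\}$.
\item If $\sigma\preceq K\rho$, then $D(\sigma\|\rho)\le6\ln(eK)\JS(\sigma,\rho)$.
\item If $R\ge1$, then $\gamma_{\sigma+R\rho}(\Delta)\le4D(\sigma\|\rho)/\ln(1+R)$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:compare} for the proof.

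\section{Comparison of matrix and scalar constants}\label{sec:main}

For $K\ge1$ define
\[
\Gamma(K)\defeq\Big(109+3\sqrt{\lceil\log_2\ln(eK)\rceil}\Big)^2,\qquad
\Lambda(d,K)\defeq25\,\Gamma(K)\ln\big(e\min\{d+1,K\}\big).
\]
Thus $\Gamma(K)=O(\ln\ln(16K))$. Our main inequality is the following.

\begin{theorem}\label{t:js}
Let $X,Y$ be finite with $p_{XY}\le Kp_Xp_Y$. For every ensemble, in any finite dimension,
\[
\E\JS(\hrho_Y,\rho)\le\Gamma(K)\,\eta(X;Y)\,I(\bQ;X).
\]
\end{theorem}
We prove it in Section~\ref{sec:proof}. By continuity, we assume in all proofs that every $\rho_x$ is positive definite.

\subsection{SDPI constants and ribbons}

\begin{theorem}\label{t:sdpi}
Let $X,Y$ be finite with $p_{XY}\le Kp_Xp_Y$. For every $d\ge1$,
\[
\eta(X;Y)\le\eta^{M,d}(X;Y)\le\Lambda(d,K)\,\eta(X;Y).
\]
In particular, $\sup_d\eta^{M,d}(X;Y)\le25\,\Gamma(K)\ln(eK)\,\eta(X;Y)$.
\end{theorem}

\begin{proof}
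Scalar multiples of the identity give the lower bound. For the upper bound, write $\eta=\eta(X;Y)$ and $\Gamma=\Gamma(K)$, and first consider an ensemble of dimension $d+1$. Since $\hrho_Y\preceq K\rho$, Lemma~\ref{l:compare}(ii) and Theorem~\ref{t:js} give
\[
I(\bQ;Y)\le6\ln(eK)\,\Gamma\eta\chi.
\]

Next, let $P$ take the diagonal part in an eigenbasis of $\rho$. Every state $\sigma$ satisfies
\[
D(\sigma\|\rho)=D(P\sigma\|\rho)+D(\sigma\|P\sigma),\qquad\sigma\preceq(d+1)P\sigma.
\]
Fact~\ref{f:metric} and data processing give $\JS(\sigma,P\sigma)\le4\JS(\sigma,\rho)$. If $U$ is the outcome of measuring $\bQ$ in this basis, then $\E D(P\hrho_Y\|\rho)=I(U;Y)\le\eta I(U;X)\le\eta\chi$. Using Lemma~\ref{l:compare}(ii) again, we get
\[
I(\bQ;Y)\le\eta\chi+24\ln(e(d+1))\,\Gamma\eta\chi.
\]
The two bounds together give $I(\bQ;Y)\le\Lambda(d,K)\eta\chi$.

Finally, let $F(X)$ be $d$-dimensional and positive semidefinite, and take $\rho_x=tF(x)\oplus(1-t\tr F(x))$ for small $t>0$. With $\Phi(u)=u\ln u$,
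\[
\chi=td\,H_\Phi(F)+O(t^2),\qquad I(\bQ;Y)=td\,H_\Phi(\E[F|Y])+O(t^2).
\]
Divide by $t$ and let $t\downarrow0$.
\end{proof}

\begin{corollary}\label{c:ribbon}
Let $X_1,\dots,X_n$ be finite, and let $\mu=\min_i\min_{x_i}p_{X_i}(x_i)$. For every $d\ge1$,
\[
\frac1{\Lambda(d,1/\mu)}\,\fR(X_1;\dots;X_n)\subseteq\fR^{M,d}(X_1;\dots;X_n)\subseteq\fR(X_1;\dots;X_n).
\]
Moreover, for every $\lambda\in\fR(X_1;\dots;X_n)$ and every ensemble on $X^n$,
\begin{equation}\label{eq:jsribbon}
\sum_{i=1}^n\lambda_i\,\E\JS(\hrho_{X_i},\rho)\le\Gamma(1/\mu)\,I(\bQ;X^n).
\end{equation}
\end{corollary}

\begin{proof}
The second inclusion follows from scalar multiples of the identity. Fix $\lambda\in\fR$ and put $X=X^n$. Let $Y=(i,X_i)$ with probability $\lambda_i/n$, and let $Y$ be a blank symbol otherwise, the choice being independent of $X$. Then $p_{XY}\le p_Xp_Y/\mu$. Also $I(U;Y)=\frac1n\sum_i\lambda_iI(U;X_i)$, so $\eta(X;Y)\le1/n$. The quantities $H_\Phi(\E[F|Y])$ and $\E\JS(\hrho_Y,\rho)$ split over $i$ in the same way. Apply Theorems~\ref{t:sdpi} and~\ref{t:js}.
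\end{proof}

\begin{remark}
The first inclusion also holds with $\fR_\Phi^{M,d}$ in place of $\fR^{M,d}$ when $\Phi(t)=t^\alpha$ and $1<\alpha<2$. Indeed, $\Phi''(t)=c_\alpha\int_0^\infty s^{\alpha-2}(t+s)^{-1}ds$ with $c_\alpha>0$. Hence $H_\Phi(F)$ is a positive mixture of the entropies $H_{t\ln t}(F+sI)$, and $\fR^{M,d}\subseteq\fR_\Phi^{M,d}$.
\end{remark}

\subsection{A matrix Bernstein bound for dependent variables}

For independent variables one may take $\lambda=(1,\dots,1)$ below. Apart from the factor $\Gamma$, the bound then has the form of the usual matrix Bernstein bound in expectation \cite{Tropp}.

\begin{corollary}\label{c:bernstein}
Let $X^n$ and $\mu$ be as in Corollary~\ref{c:ribbon}, let $\lambda\in\fR(X_1;\dots;X_n)$, and put $\Gamma=\Gamma(1/\mu)$. Let $A_i=A_i(X_i)$ be Hermitian $d\times d$ matrices with $\E A_i=0$ and $\|A_i\|\le b$. Put $v=\|\sum_i\lambda_i\E A_i^2\|$. Then
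\[
\E\,\lambda_{\max}\Big(\sum_{i=1}^n\lambda_iA_i\Big)\le\sqrt{8\Gamma v\ln d}+4\Gamma b\ln d.
\]
\end{corollary}

\begin{proof}
Take any $d$-dimensional ensemble on $X=X^n$. Write $\Delta_i=\hrho_{X_i}-\rho$ and $B_i=\hrho_{X_i}+\rho$. By \eqref{eq:jsribbon}, Lemma~\ref{l:compare}(i) and $\chi\le\ln d$,
\[
\Theta\defeq\sum_i\lambda_i\E\gamma_{B_i}(\Delta_i)\le4\Gamma\ln d.
\]
The logarithmic mean is at most the arithmetic mean, so Cauchy--Schwarz in an eigenbasis of $B$ gives $(\tr\Delta A)^2\le\gamma_B(\Delta)\tr(BA^2)$. Let $u=\sum_i\lambda_i\E\tr(B_iA_i^2)$. Applying this inequality to $A_i^2$, we get
\[
u\le2v+\sum_i\lambda_i\E\tr(\Delta_iA_i^2)\le2v+b\sqrt{\Theta u}.
\]
Hence $\sqrt u\le\sqrt{2v}+b\sqrt\Theta$. Applying it to $A_i$ and using $\E A_i=0$, we get
\[
\E\tr\Big(\rho_X\sum_i\lambda_iA_i\Big)=\sum_i\lambda_i\E\tr(\Delta_iA_i)\le\sqrt{\Theta u}\le\sqrt{2v\Theta}+b\Theta.
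\]
Take the supremum over ensembles.
\end{proof}

\section{Two kinds of classical observations}\label{sec:obs}

Fix an ensemble on $X$. Observations of the first kind estimate a given list of linear functions of $\rho_X$. Observations of the second kind make the conditional state of $\bQ$ insensitive to further changes in the law of $X$.

\subsection{Gaussian observations}

\begin{lemma}\label{l:width}
For every coupling of $X$ with a standard Gaussian vector $G=(G_1,\dots,G_N)$,
\[
\sum_{a=1}^N\gamma_\rho\big(\E[G_a\rho_X]\big)\le2\chi.
\]
\end{lemma}

\begin{proof}
Fix $m$. From $G_a$ and fresh randomness, generate independent uniform signs $\epsilon_{a1},\dots,\epsilon_{am}$ whose normalized sum $Z_a=m^{-1/2}\sum_l\epsilon_{al}$ is quantile-coupled with $G_a$. By the central limit theorem, $\E|Z_a-G_a|\to0$ as $m\to\infty$. All $Nm$ signs are independent.

Put $A_{al}=\E[\epsilon_{al}\rho_X]$. The conditional states given $\epsilon_{al}$ are $\rho\pm A_{al}$. By Lemma~\ref{l:compare}(i),
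\[
I(\bQ;\epsilon_{al})=\JS(\rho+A_{al},\rho-A_{al})\ge\tfrac12\gamma_\rho(A_{al}).
\]
Cauchy--Schwarz and Fact~\ref{f:super} now give $\sum_a\gamma_\rho(\E[Z_a\rho_X])\le\sum_{a,l}\gamma_\rho(A_{al})\le2\chi$. Let $m\to\infty$.
\end{proof}

\begin{lemma}\label{l:gauss}
Let $T=T(X)\in\R^N$. Suppose that $\E\langle T,G\rangle\le W$ for every coupling of $X$ with a standard Gaussian vector $G$. Let $k_0>0$ and $k_j=2^jk_0$. Then there are observations $O_1,O_2,\dots$ with $I(X;O_j)\le k_j$ and
\[
\sum_{j\ge1}\sqrt{k_j}\,\big\|T-\E[T|O_j]\big\|_2\le10W.
\]
\end{lemma}
This is a form of the majorizing measure theorem and is not new. Appendix~\ref{app:gauss} gives a short proof by the method of \cite{Zadik}.

\subsection{Stabilizing observations}

Call a law $\nu$ on the alphabet of $X$ \emph{$\theta$-stable} if
\[
D(\rho[q]\,\|\,\rho[\nu])\le\theta D(q\|\nu)\qquad\text{for all }q\ll\nu.
\]
Every law is $1$-stable by data processing, and a point mass is $0$-stable.

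\begin{lemma}\label{l:stable}
Let $V$ be an observation and $k>0$. There are $\theta\ge0$ and a finite variable $U$, generated from $(X,V)$, such that
\[
I(X;U|V)\le k,\qquad I(\bQ;U|V)\ge\theta k,
\]
and every conditional law of $X$ given $(V,U)$ is $\theta$-stable.
\end{lemma}
See Appendix~\ref{app:stable} for the proof.

\section{Proof of Theorem~\ref{t:js}}\label{sec:proof}

Write $\eta=\eta(X;Y)$. The theorem is trivial if $\eta\chi=0$, so assume $\eta\chi>0$. Put
\[
\varepsilon=\sqrt{\eta\chi},\qquad i_0=\lceil\log_2\ln(eK)\rceil.
\]
For families of matrices indexed by the alphabet of $Y$, define
\[
\dist(\omega,\omega')\defeq\Big(\sum_yp(y)\JS(\omega_y,\omega'_y)\Big)^{1/2},\qquad
\langle S,H\rangle\defeq\sum_yp(y)\gamma_\rho(S_y,H_y),
\]
and $\|H\|=\langle H,H\rangle^{1/2}$. By Fact~\ref{f:metric} and Minkowski's inequality, $\dist$ is a metric on families of density matrices. Let $\hrho$ be the family $\hrho_y=\E[\rho_X|Y=y]$, and regard $\rho$ as a constant family. We must show that $\dist(\hrho,\rho)\le(109+3\sqrt{i_0})\varepsilon$.

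\begin{proposition}\label{p:split}
For every Hermitian family $H$, there are a family $\omega$ of density matrices and a Hermitian family $S$ such that
\begin{align}
\dist(\hrho,\omega)&\le(20+3\sqrt{i_0})\,\varepsilon,\label{eq:A}\\
\sum_yp(y)\gamma_{\omega_y+\rho}(\omega_y-\rho-S_y)&\le(48\varepsilon)^2,\label{eq:B}\\
\langle S,H\rangle&\le77\varepsilon\|H\|.\label{eq:C}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:js}, given Proposition~\ref{p:split}]
The pairs $(\omega,S)$ satisfying \eqref{eq:A} and \eqref{eq:B} form a nonempty compact set. It is convex, by the joint convexity of $\JS$ and Fact~\ref{f:lieb}. Choose a pair $(\omega^*,S^*)$ in it with $\|S^*\|$ minimal. Every pair $(\omega,S)$ in the set then satisfies $\langle S,S^*\rangle\ge\|S^*\|^2$. Applying the proposition with $H=S^*$ gives $\|S^*\|\le77\varepsilon$.

Since $\gamma_{\omega_y^*+\rho}\le\gamma_\rho$, the triangle inequality and Lemma~\ref{l:compare}(i) give
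\[
\dist(\omega^*,\rho)\le\Big(\tfrac12\sum_yp(y)\gamma_{\omega_y^*+\rho}(\omega_y^*-\rho)\Big)^{1/2}\le\frac{48+77}{\sqrt2}\,\varepsilon\le89\varepsilon.
\]
Adding \eqref{eq:A} completes the proof.
\end{proof}

The rest of this section proves Proposition~\ref{p:split}. Fix $H$.

\subsection{The filtration}

Define the centered vector $T=T(X)$ by $T_y=\sqrt{p(y)}\,\gamma_\rho(\rho_X-\rho,H_y)$. By Cauchy--Schwarz and Lemma~\ref{l:width}, the hypothesis of Lemma~\ref{l:gauss} holds with $W=\sqrt{2\chi}\,\|H\|$. Choose $k_0\in(0,\chi]$ with $\sqrt{k_0}\,\|T\|_2\le W$. This is possible because $W=0$ forces $T=0$. Let $k_j=2^jk_0$, and let $O_j$ be given by Lemma~\ref{l:gauss}.

Let $\cG_0$ be the trivial $\sigma$-field and $\theta_0=1$. For $j\ge1$, form $\cG_j$ from $\cG_{j-1}$ in two steps. First adjoin $O_j$, drawn independently of the past given $X$. Then adjoin the variable $U_j$ of Lemma~\ref{l:stable}, with $V$ all the observations so far and $k=k_j$; call its stability parameter $\theta_j$. Once $k_j$ is at least the Shannon entropy of $X$, take $U_j=X$ and $\theta_j=0$ instead. The chain rule gives
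\begin{equation}\label{eq:budget}
I(X;\cG_j)\le2\sum_{l=1}^jk_l\le4k_j,\qquad\sum_{j\ge0}\theta_jk_j\le k_0+\chi\le2\chi.
\end{equation}

Put $\sigma_j=\E[\rho_X|\cG_j]$. Let $v\ge0$ be a random variable and $m=\E[v|\cG_j]$. On $\{m>0\}$, tilt the conditional law given $\cG_j$ by $v/m$, and apply stability to the resulting law of $X$. By Jensen's inequality,
\begin{equation}\label{eq:tilt}
m\,D\Big(\frac{\E[v\rho_X|\cG_j]}m\,\Big\|\,\sigma_j\Big)\le\theta_j\,\E\Big[v\ln\frac vm\,\Big|\,\cG_j\Big].
\end{equation}

\subsection{The likelihood ratio and a stopping time}

For a fixed letter $y$, consider the martingale
\[
z_j\defeq\E\Big[\frac{p(y|X)}{p(y)}\,\Big|\,\cG_j\Big]\in[0,K].
\]
It starts at $z_0=1$. From some deterministic index on it equals $z_\infty=p(y|X)/p(y)$, and $\hrho_y=\E[z_\infty\rho_X]$. We suppress the dependence on $y$. Below, $\E$ averages over $X$ and the observations with $y$ fixed, and $\bE=\sum_yp(y)\E$.

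Let $\varphi(z)=z\ln z-z+1$. The scalar SDPI and \eqref{eq:budget} give
\begin{equation}\label{eq:scalar}
\bE\varphi(z_j)=I(Y;\cG_j)\le4\eta k_j.
\end{equation}
This is the only use of the scalar hypothesis. We need four elementary inequalities, valid for $z\ge0$ and $v=(z-2)_+$:
\begin{equation}\label{eq:elem}
(\min\{z,2\}-1)^2\le3\varphi(z),\qquad z\one_{z>2}\le6\varphi(z),\qquad v\le\varphi(z),\qquad v\ln v\le2\varphi(z).
\end{equation}
The first two hold because $\varphi(2)>1/3$, $\varphi(z)/(z-1)^2$ decreases, and both $\varphi(z)$ and $\varphi(z)/z$ increase for $z\ge1$. The third holds because $\varphi(z)-(z-2)\ge3-e$. The fourth is trivial for $v\le1$, and for $v>1$ we have $v\ln v\le\varphi(v)+v\le2\varphi(z)$.

Define
\[
m_j\defeq\E[(z_{j+1}-2)_+|\cG_j],\qquad
\tau\defeq\min\Big\{j:\ z_j>2\ \text{ or }\ \sum_{l<j}m_l>1\Big\},
\]
with $\min\emptyset=\infty$. Then $\tau\ge1$ is a stopping time. Put
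\[
a_j\defeq m_j\one_{\tau>j},\qquad A_j\defeq\sum_{l\le j}a_l.
\]
On $\{\tau>j\}$ we have $m_j\le z_j\le2$ and $A_{j-1}\le1$. Hence $A_j\le3$ always.

In the sum $\sum_{l\le j}\one_{\tau>l}(z_{l+1}-2)_+$, only the term with $l+1=\tau$ can be nonzero. Optional stopping for the submartingale $\varphi(z_j)$, together with \eqref{eq:scalar} and \eqref{eq:elem}, therefore gives
\begin{equation}\label{eq:comp}
\bE A_j=\bE(z_{\tau\wedge(j+1)}-2)_+\le\bE\varphi(z_{j+1})\le8\eta k_j.
\end{equation}
If $\tau\le j$, then $z_\tau>2$ or $A_{j-1}>1$. So for $j\ge1$,
\begin{equation}\label{eq:mass}
\bE\big[\max\{z_\tau,2\}\one_{\tau\le j}\big]\le6\,\bE\varphi(z_j)+2\,\bE A_{j-1}\le32\eta k_j.
\end{equation}

For $i\ge0$ let
\[
\omega_y^i\defeq\E[z_{\tau+i}\,\rho_X].
\]
These are density matrices by optional stopping, and $\omega^i=\hrho$ for all large $i$. We take $\omega=\omega^0$.

\subsection{After the stopping time: proof of \eqref{eq:A}}

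Let
\[
e_j\defeq\E\Big[z_{j+1}\ln\frac{z_{j+1}}{z_j}\,\Big|\,\cG_j\Big]=\E[\varphi(z_{j+1})-\varphi(z_j)|\cG_j]\ge0,
\]
with $e_j=0$ when $z_j=0$. The event $\{\tau+i=j\}$ belongs to $\cG_j$. On this event, the conditional contributions to $\omega_y^{i+1}$ and $\omega_y^i$ are $\E[z_{j+1}\rho_X|\cG_j]$ and $z_j\sigma_j$. On $\{\tau=\infty\}$ the contributions are equal. By the joint convexity of $D$ and \eqref{eq:tilt} with $v=z_{j+1}$,
\[
b_i\defeq\sum_yp(y)D(\omega_y^{i+1}\|\omega_y^i)\le\sum_{j>i}\theta_j\,\bE[\one_{\tau=j-i}\,e_j].
\]

We bound the right side in two ways. Summing over $i$ and using \eqref{eq:scalar} and \eqref{eq:budget} gives
\begin{equation}\label{eq:sum}
\sum_ib_i\le\sum_j\theta_j\,\bE e_j\le8\eta\sum_j\theta_jk_j\le16\varepsilon^2.
\end{equation}
For $l\le j$, the nonnegativity of the increments gives
\[
\E[e_j|\cG_l]\le\E[\varphi(z_\infty)-\varphi(z_l)|\cG_l]\le z_l\ln\frac K{z_l}\le\max\{z_l,2\}\ln(eK).
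\]
Taking $l=j-i$ and using \eqref{eq:mass}, we obtain
\begin{equation}\label{eq:decay}
b_i\le32\eta\ln(eK)\sum_{j>i}\theta_jk_{j-i}\le64\,\varepsilon^2\,2^{-i}\ln(eK).
\end{equation}

Use \eqref{eq:sum} and Cauchy--Schwarz for $i<i_0$, and \eqref{eq:decay} for $i\ge i_0$. This gives
\[
\sum_i\sqrt{b_i}\le4\varepsilon\sqrt{i_0}+\frac{8\varepsilon}{1-2^{-1/2}}.
\]
By Lemma~\ref{l:compare}(i), $\dist(\omega^{i+1},\omega^i)\le\sqrt{b_i/2}$. The triangle inequality now gives \eqref{eq:A}.

\subsection{Small increments: proof of \eqref{eq:C}}

We have $\E[(z_{j+1}-z_j)\rho_X|\cG_j]=\E[(z_{j+1}-1)(\rho_X-\sigma_j)|\cG_j]$. Therefore
\[
\omega_y-\rho=\sum_{j\ge0}\E\big[\one_{\tau>j}(z_{j+1}-1)(\rho_X-\sigma_j)\big]=S_y+B_y,
\]
where
\begin{align*}
S_y&\defeq\sum_{j\ge0}\E\big[\one_{\tau>j}(\min\{z_{j+1},2\}-1)(\rho_X-\sigma_j)\big],\\
B_y&\defeq\sum_{j\ge0}\E\big[\one_{\tau>j}(z_{j+1}-2)_+(\rho_X-\sigma_j)\big].
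\end{align*}
The sums are finite, since $\sigma_j=\rho_X$ for large $j$.

By \eqref{eq:elem} and \eqref{eq:scalar}, $\bE(\min\{z_{j+1},2\}-1)^2\le24\eta k_j$. Moreover,
\[
\sqrt{p(y)}\,\gamma_\rho(\rho_X-\sigma_j,H_y)=T_y-\E[T_y|\cG_j].
\]
Cauchy--Schwarz gives
\[
\langle S,H\rangle\le\sum_{j\ge0}\sqrt{24\eta k_j}\,\big\|T-\E[T|\cG_j]\big\|_2\le\sqrt{24\eta}\,(W+10W)\le77\varepsilon\|H\|.
\]
In the second inequality, the term $j=0$ is bounded by the choice of $k_0$. The other terms are bounded by Lemma~\ref{l:gauss}, because $O_j$ is $\cG_j$-measurable.

\subsection{The first large jump: proof of \eqref{eq:B}}

We must bound $\gamma_{\omega_y+\rho}(B_y)$. We apply \eqref{eq:sub}, giving each scale $j$ a share of the matrix $\rho$. A jump of small conditional mass $a_j$ costs an extra $\ln(1/a_j)$ in \eqref{eq:tilt}. The shares below are large enough to cancel this cost through Lemma~\ref{l:compare}(iii), and their sum is bounded however many scales there are.

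On $\{a_j>0\}$ define
\[
\pi_j\defeq\frac{\E[(z_{j+1}-2)_+\rho_X|\cG_j]}{a_j},\qquad R_j\defeq\sqrt{3/A_j}\ge1.
\]
Terms with $a_j=0$ are omitted from now on. Each $\pi_j$ is a density matrix, and
\[
B_y=\sum_j\E[a_j(\pi_j-\sigma_j)].
\]
Put $M_y=\sum_j\E[a_j(\pi_j+R_j\sigma_j)]$. Its first part satisfies
\[
\sum_j\E[a_j\pi_j]=\E[(z_\tau-2)_+\rho_X]\preceq\omega_y.
\]
Since $a_j/\sqrt{A_j}\le2(\sqrt{A_j}-\sqrt{A_{j-1}})$ and $A_j\le3$, we have $\sum_ja_jR_j\le6$. As $a_jR_j$ is $\cG_j$-measurable, the second part satisfies
\[
\sum_j\E[a_jR_j\sigma_j]=\E\Big[\Big(\sum_ja_jR_j\Big)\rho_X\Big]\preceq6\rho.
\]
Thus $M_y\preceq6(\omega_y+\rho)$. Fact~\ref{f:lieb} and Lemma~\ref{l:compare}(iii) give
\begin{equation}\label{eq:jump}
\gamma_{\omega_y+\rho}(B_y)\le6\sum_j\E\big[a_j\gamma_{\pi_j+R_j\sigma_j}(\pi_j-\sigma_j)\big]\le24\sum_j\E\,\frac{a_jD(\pi_j\|\sigma_j)}{\ln(1+R_j)}.
\end{equation}

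By \eqref{eq:tilt} with $v=(z_{j+1}-2)_+$ and by \eqref{eq:elem},
\[
a_jD(\pi_j\|\sigma_j)\le\theta_j\Big(2\,\E[\varphi(z_{j+1})|\cG_j]+a_j\ln\frac1{a_j}\Big).
\]
Also,
\[
a_j\ln\frac1{a_j}=a_j\ln\frac{A_j}{a_j}+a_j\ln\frac1{A_j}\le\frac{A_j}e+2A_j\ln R_j.
\]
Since $\ln(1+R_j)\ge\max\{\ln2,\ln R_j\}$, it follows that
\[
\frac{a_jD(\pi_j\|\sigma_j)}{\ln(1+R_j)}\le3\theta_j\big(\E[\varphi(z_{j+1})|\cG_j]+A_j\big).
\]
Insert this in \eqref{eq:jump} and average over $y$. By \eqref{eq:scalar}, \eqref{eq:comp} and \eqref{eq:budget},
\[
\sum_yp(y)\gamma_{\omega_y+\rho}(B_y)\le72\sum_j\theta_j\cdot16\eta k_j\le2304\,\varepsilon^2=(48\varepsilon)^2.
\]
This proves \eqref{eq:B}, and with it Proposition~\ref{p:split} and Theorem~\ref{t:js}.

\section{Equality for linear sources}\label{sec:linear}

Let $E$ be a finite-dimensional vector space over a finite field $\F_q$, and let $X$ be a uniformly random linear functional on $E$. For a subspace $V$, let $X_V$ be the restriction of $X$ to $V$. A \emph{linear source} is a tuple $X_i=X_{E_i}$, where $E_1,\dots,E_n$ are subspaces that together span $E$. Define
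\[
\mathcal P\defeq\Big\{\lambda\in[0,1]^n:\ \sum_i\lambda_i\dim(V\cap E_i)\le\dim V\ \text{ for all subspaces }V\subseteq E\Big\}.
\]

\begin{theorem}\label{t:linear}
For a linear source, $\mathcal P\subseteq\fR_\Phi^{M,d}(X_1;\dots;X_n)$ for every $d\ge1$ and $\Phi\in\mathscr F_M^d$. For $\Phi(t)=t\ln t$,
\[
\fR^{M,d}(X_1;\dots;X_n)=\fR(X_1;\dots;X_n)=\mathcal P.
\]
\end{theorem}

Scalar statements of this kind belong to the theory of Brascamp--Lieb inequalities, and we use its induction on critical subspaces \cite{BCCT,CDKSY}. The point is that the induction needs only supermodularity.

\begin{proof}
The auxiliary $U=X_V$ has $I(U;X_i)=\dim(V\cap E_i)\ln q$ and $I(U;X^n)=\dim V\ln q$. Hence $\fR^{M,d}\subseteq\fR\subseteq\mathcal P$, and it remains to prove the first assertion.

Fix $F$ and put $h(V)=H_\Phi(\E[F|X_V])$. Then $h$ is nondecreasing and $h(0)=0$. The variables $X_V$ and $X_{V'}$ are independent given $X_{V\cap V'}$, so Fact~\ref{f:super} gives
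\[
h(V)+h(V')\le h(V+V')+h(V\cap V').
\]
We show that $\sum_i\lambda_ih(E_i)\le h(E)$ for every $h$ with these three properties, all subspaces $E_i$, and every $\lambda\ge0$ satisfying the dimension inequalities. We use induction on $\dim E$.

Discard the indices with $E_i=0$. The inequality for $V=E_i$ then gives $\lambda_i\le1$. The admissible $\lambda$ thus form a polytope, and it suffices to treat its vertices.

Suppose no subspace other than $0$ and $E$ gives equality at the vertex $\lambda$. Then at most one $\lambda_i$ is nonzero, and the claim follows from monotonicity. This covers $\dim E\le1$.

Otherwise, let $V\ne0,E$ give equality. The subspaces $E_i\cap V$ of $V$ satisfy the dimension inequalities. So do the subspaces $(E_i+V)/V$ of $E/V$, since for $V'\supseteq V$,
\[
\sum_i\lambda_i\dim\frac{V'\cap(E_i+V)}V=\sum_i\lambda_i\big(\dim(V'\cap E_i)-\dim(V\cap E_i)\big)\le\dim V'-\dim V.
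\]
Apply the induction hypothesis to $h$ on $V$ and to $V'/V\mapsto h(V')-h(V)$ on $E/V$. By supermodularity,
\[
\sum_i\lambda_ih(E_i)\le\sum_i\lambda_ih(E_i\cap V)+\sum_i\lambda_i\big(h(E_i+V)-h(V)\big)\le h(V)+\big(h(E)-h(V)\big).\qedhere
\]
\end{proof}

\begin{remark}
The set $\mathcal P$ can be much larger than the inner bound that \cite{WG} obtains from independent subsets. Attach an independent uniform bit to each point of a projective plane of order $r$, and let $X_i$ list the bits on the $i$-th line. No two $X_i$ are independent, so that inner bound is $\sum_i\lambda_i\le1$. Each bit lies on $r+1$ lines, so Shearer's inequality puts $\lambda_i\equiv1/(r+1)$ in $\fR=\mathcal P$. For this point $\sum_i\lambda_i>r$.
\end{remark}

\section{Future work}

\textbf{Removing the dependence on $K$.} The factor $\ln\ln K$ in Theorem~\ref{t:js} arises only from the triangle inequality over the first $i_0$ scales after the stopping time. The factor $\ln K$ in Theorem~\ref{t:sdpi} arises only from Lemma~\ref{l:compare}(ii). We do not know whether either is needed.

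\textbf{Equality.} We know of no source with $\eta^{M,d}>\eta$ for $\Phi(t)=t\ln t$. Theorem~\ref{t:sdpi} limits the size of any such gap but does not exclude one.

\appendices

\section{Proof of Lemma~\ref{l:compare}}\label{app:compare}

Let $C_t=(1-t)\rho+t\sigma$ and $g(t)=\gamma_{C_t}(\Delta)$. Then $g$ is the second derivative of $\tr C_t\ln C_t$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
D(\sigma\|\rho)=\int_0^1(1-t)g(t)\,dt,\qquad\JS(\sigma,\rho)=\frac12\int_0^1\min\{t,1-t\}\,g(t)\,dt.
\end{equation}
Write $g_*=\gamma_{\sigma+\rho}(\Delta)$.

(i) The bound $\JS\le D/2$ is immediate from \eqref{eq:taylor}. Since $C_t\succeq\min\{t,1-t\}(\sigma+\rho)$, Fact~\ref{f:lieb} gives
\begin{equation}\label{eq:gup}
g(t)\le g_*/\min\{t,1-t\},
\end{equation}
so $\JS\le g_*/2$. Since $C_t+C_{1-t}=\sigma+\rho$, \eqref{eq:sub} gives $g(t)+g(1-t)\ge4g_*$. Hence $\JS\ge\frac12\int_0^{1/2}4g_*t\,dt=g_*/4$.

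(ii) Taking traces shows that $K\ge1$. Let $t_0=1/(1+K)\le1/2$. For $t\le t_0$,
\[
C_t-t_0(\sigma+\rho)=(Kt_0-t)\rho-(t_0-t)\sigma\succeq t(K-1)\rho\succeq0,
\]
so $g(t)\le g_*/t_0$. Using \eqref{eq:gup} for $t\ge t_0$, we get
\[
D(\sigma\|\rho)\le\Big(1+\ln\frac{1+K}2+\frac12\Big)g_*\le\frac32\ln(eK)\,g_*.
\]
By (i), $g_*\le4\JS$.

(iii) For $t\ge1/(1+R)$ we have $C_t\preceq t(\sigma+R\rho)$, so $g(t)\ge\gamma_{\sigma+R\rho}(\Delta)/t$. Therefore
\[
D(\sigma\|\rho)\ge\gamma_{\sigma+R\rho}(\Delta)\int_{1/(1+R)}^1\frac{1-t}t\,dt=\gamma_{\sigma+R\rho}(\Delta)\Big(\ln(1+R)-\frac R{1+R}\Big).
\]
The function $\frac34\ln(1+R)-R/(1+R)$ is positive at $R=1$ and increasing for $R\ge1$. So the last bracket is at least $\frac14\ln(1+R)$.

\section{Proof of Lemma~\ref{l:gauss}}\label{app:gauss}

We may assume that $T$ is not constant. Let $G$ be standard Gaussian and independent of $X$. For $s\ge0$ put
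\[
m(s)=\E\big|T-\E[T|sT+G]\big|^2.
\]
The function $m$ is positive and nonincreasing. We first show that
\begin{equation}\label{eq:area}
\int_0^\infty m(s)\,ds\le2W.
\end{equation}

Consider couplings of $(X,G)$ with a variable $X'$ that has the law of $X$, and write $T'=T(X')$. Let $f(s)$ be the supremum over these couplings of
\[
\E\Big[\langle T'-T,G\rangle-\frac s2|T'-T|^2\Big]=\E\langle T',sT+G\rangle-s\,\E|T|^2.
\]
The hypothesis gives $f(0)\le W$, and the choice $X'=X$ gives $f(s)\ge0$.

The objective depends only on the joint law of $X'$ and $sT+G$. We may therefore restrict the supremum to couplings in which $X'$ is generated from $sT+G$ alone. For these, $\E|T'-T|^2\ge m(s)$. Using the same couplings at a parameter $s'<s$ gives
\[
f(s')\ge f(s)+\frac{s-s'}2\,m(s).
\]
Sum this over a partition of $[0,s]$, refine the partition, and let $s\to\infty$. This proves \eqref{eq:area}.

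Let $\iota(s)=I(X;sT+G)$. The I-MMSE identity \cite{GSV} states that $\iota(s)=\int_0^su\,m(u)\,du$. In particular $\iota(s)\ge s^2m(s)/2$. As $s\to\infty$, $\iota(s)$ increases strictly to the Shannon entropy $h_T$ of $T$. Define $\delta(\iota(s))=\sqrt{m(s)}$, and put $\delta(k)=0$ for $k\ge h_T$. Then $\delta$ is nonincreasing, and
\[
\int_0^\infty\frac{\delta(k)}{\sqrt k}\,dk=\int_0^\infty\frac{s\,m(s)^{3/2}}{\sqrt{\iota(s)}}\,ds\le\sqrt2\int_0^\infty m(s)\,ds\le2\sqrt2\,W.
\]
The integral over $[k_{j-1},k_j]$ is at least $(2-\sqrt2)\sqrt{k_j}\,\delta(k_j)$. Hence $\sum_{j\ge1}\sqrt{k_j}\,\delta(k_j)\le5W$.

If $k_j\ge h_T$, take $O_j=T$. Otherwise choose $s$ with $\iota(s)=k_j$. Let $O_j$ be a finite quantization of the bounded vector $\E[T|sT+G]$ with error at most $\delta(k_j)$. In both cases $I(X;O_j)\le k_j$ and $\|T-\E[T|O_j]\|_2\le2\delta(k_j)$. The lemma follows.

\section{Proof of Lemma~\ref{l:stable}}\label{app:stable}

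Let $\mathcal R$ be the set of pairs $(I(X;U|V),I(\bQ;U|V))$, over finite $U$ generated from $(X,V)$. Choosing $U$ amounts to writing each conditional law $\nu$ of $X$ given $V$ as a finite mixture of laws $q\ll\nu$. The pair is then the average of $(D(q\|\nu),D(\rho[q]\|\rho[\nu]))$. This is continuous in $q$, so $\mathcal R$ is convex and compact by Carath\'eodory's theorem.

The function $g(a)=\max\{b:(a',b)\in\mathcal R,\ a'\le a\}$ is concave and nondecreasing on $[0,\infty)$, and $g(0)=0$. Let $\theta\ge0$ be a supergradient of $g$ at $k$, and let $U$ attain $g(k)$. Then $I(X;U|V)\le k$ and $I(\bQ;U|V)=g(k)\ge\theta k$. Every $(a,b)\in\mathcal R$ satisfies
\[
b-\theta a\le g(k)-\theta k\le I(\bQ;U|V)-\theta I(X;U|V).
\]
Apply this to a pair $(U,U')$. By the chain rule, every $U'$ generated from $(X,V,U)$ satisfies
\[
I(\bQ;U'|VU)\le\theta I(X;U'|VU).
\]

Fix a value of $(V,U)$ with conditional law $\nu$, and let $q\ll\nu$. For small $t>0$, write $\nu=tq+(1-t)\nu_t$ with $\nu_t$ a probability law. Let $U'$ realize this splitting at the fixed value and be constant elsewhere. Since $D(\nu_t\|\nu)=O(t^2)$, we obtain
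\[
t\,D(\rho[q]\|\rho[\nu])\le\theta t\,D(q\|\nu)+O(t^2).
\]
Dividing by $t$ and letting $t\downarrow0$ shows that $\nu$ is $\theta$-stable.

\end{document}
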